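\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Optimal Rates of Symmetric Extra-Gradient and Proximal Methods under Interaction Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajizadeh, Lu and Grimmer showed that, under a step-size restriction, a damped Extra-Gradient Method can replace the Proximal Point Method on interaction dominant minimax problems. We determine, up to absolute constants, the best dimension-free rates of both kinds of method. Let the problem be unconstrained, $\beta$-smooth, $\rho$-weakly convex-weakly concave and $\alpha$-interaction dominant at a step-size $s<1/\rho$, where $0<6\alpha\le\rho\le\beta$, and put $\delta=1-s\rho$. For \emph{symmetric} methods, which move in the span of the saddle gradients they have seen, relative accuracy $\epsilon\le1/4$ costs $\Theta(\frac{\beta}{\alpha\delta}\log\frac1\epsilon)$ gradients, or $\Theta(\frac{\rho}{\alpha\sqrt\delta}\log\frac1\epsilon)$ proximal steps. We also obtain matching bounds under any cap on the proximal step-size, and for making the gradient small when $\alpha=0$. On the corresponding class of operator equations, the same bounds hold for all deterministic methods. Finally, when $\delta\le1/2$, no fixed positive time-scale ratio $\tau$ between the players improves the gradient bound, and any ratio with $|\log\tau|\ge6\sqrt\delta$ rules out dimension-free convergence.
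\end{abstract}

\section{Introduction}

Many minimax problems in machine learning are neither convex in the minimizing variable nor concave in the maximizing one. Strong interaction between the two variables is one of the few structures known to restore global convergence. We study the unconstrained problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\max_{y\in\R^m}L(x,y),
\end{equation}
and write $z=(x,y)$ and $F=(\nabla_xL,-\nabla_yL)$.

Two algorithms are central here. With a step-size $s$ and a damping parameter $\lambda$, the Proximal Point Method (PPM) and the Extra-Gradient Method (EGM) iterate
\[
z_{k+1}=z_k-\lambda sF\big((I+sF)^{-1}(z_k)\big)
\qquad\text{and}\qquad
z_{k+1}=z_k-\lambda sF\big(z_k-sF(z_k)\big),
\]
respectively. Suppose $L$ is $\beta$-smooth and $\rho$-weakly convex-weakly concave. Grimmer, Lu, Worah and Mirrokni \cite{GLWM} proved that damped PPM converges linearly if $L$ is $\alpha$-interaction dominant, with $\alpha>0$, at some $s<1/\rho$. Hajizadeh, Lu and Grimmer \cite{HLG} gave a linear rate for damped EGM, which needs only gradients. Their step-size condition forces $(s\beta)^2<2\alpha/\beta$, and their contraction factor is at least $1-(s\alpha)^2>1-2(\alpha/\beta)^3$. This leaves two questions. How fast can methods of either kind be on the whole range $s<1/\rho$? And how many gradients does it take to replace one proximal step?

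In this paper, we answer both questions for $6\alpha\le\rho\le\beta$ and for all methods that move in the span of the values of $F$ they have seen. Such methods may use momentum, anchoring, line searches and inner loops. Put $\delta=1-s\rho$ and define
\begin{equation}\label{nu}
\nu(t)=\frac{\delta\,(t+1/\beta)}{1-t\rho+\sqrt\delta},\qquad 0\le t<1/\rho .
\end{equation}
We show that $\nu(t)$ is the worth of one proximal step of size $t$, where $t=0$ stands for a gradient evaluation. For each $N$ we construct a quadratic on which steps $t_0,\dots,t_{N-1}$ leave a relative error of at least $\frac12\exp(-17\alpha\sum_k\nu(t_k))$. For each $t$ we give a method that attains the rate $\exp(-\Omega(\alpha\nu(t)N))$ on every objective in the class, quadratic or not. In particular, a proximal step of the best size is worth $\Theta(\beta/(\rho\sqrt\delta))$ gradients.

Section~\ref{Literature} reviews earlier work, and Section~\ref{Notation} fixes the setting. Section~\ref{Prelim} defines the methods we consider and proves two estimates for the saddle envelope. Section~\ref{Algo} presents the algorithm behind the upper bounds. Section~\ref{Main} states and proves the lower bound, shows that it is tight, and treats unequal time scales.

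\subsection{Related Literature}\label{Literature}

Nonnegative interaction dominance at $s$ amounts to $(-s)$-comonotonicity of $F$ \cite{LK,HLG}. Lee and Kim \cite{LK} obtained an $O(1/\epsilon)$ bound in this setting when $s\beta<1/2$. Alacaoglu, Kim and Wright \cite{AKW} reached $s\beta<1$, and also allowed constraints, at the price of a factor $(1-s\beta)^{-2}$ and a logarithm. Taking $\rho=\beta$ in our results shows that, without constraints, the correct factor is $(1-s\beta)^{-1}$ and no logarithm is needed. Gorbunov et al.\ \cite{Gorbunov} gave worst-case and divergent examples for particular methods. We know of no earlier lower bound that gives the rate of blow-up at the threshold for a whole class of methods. Table~\ref{Rates} collects these bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l||l|l|l}
Algorithm & Queries & Setting & Number of queries\\\hline
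Damped PPM \cite{GLWM} & proximal & $\alpha>0$, $\frac12\le s\rho<1$ & $O\big((\frac{\rho}{\alpha\delta})^2\log\frac1\epsilon\big)$\\
Damped EGM \cite{HLG} & gradient & $\alpha>0$, needs $(s\beta)^2<2\alpha/\beta$ & at best $O\big((\frac\beta\alpha)^3\log\frac1\epsilon\big)$\\
Fast EGM \cite{LK} & gradient & $\alpha=0$, $s\beta<\frac12$ & $O\big(\frac{\beta}{(1-2s\beta)\epsilon}\big)$\\
Inexact Halpern \cite{AKW} & gradient & $\alpha=0$, $s\beta<1$ & $\widetilde O\big(\frac{\beta}{(1-s\beta)^2\epsilon}\big)$\\\hline
Best symmetric method & gradient & $\alpha>0$, $s\rho<1$ & $\Theta\big(\frac{\beta}{\alpha\delta}\log\frac1\epsilon\big)$\\
{[\textbf{This paper}]} & proximal & $\alpha>0$, $s\rho<1$ & $\Theta\big(\frac{\rho}{\alpha\sqrt\delta}\log\frac1\epsilon\big)$\\
 & gradient & $\alpha=0$, $s\rho<1$ & $\Theta\big(\frac{\beta}{\delta\epsilon}\big)$\\
 & proximal & $\alpha=0$, $s\rho<1$ & $\Theta\big(\frac{\rho}{\sqrt\delta\,\epsilon}\big)$\\\hline
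\end{tabular}
\caption{Dimension-free guarantees for $6\alpha\le\rho\le\beta$ and small $\epsilon$. The target is $\|z-z^*\|\le\epsilon\|z_0-z^*\|$ when $\alpha>0$, and $\|\nabla L(z)\|\le\epsilon\|z_0-z^*\|$ when $\alpha=0$.}
\label{Rates}
\end{table}

Bounding a matrix iteration through a conformal map of its spectral set is classical \cite{DTT}. Azizian et al.\ \cite{Azizian} used spectral shapes to study games. The work closest to ours in technique is that of Shugart and Altschuler \cite{SA}, from whom we take the term \emph{symmetric}. They used the Green's function of a half-disk to show that symmetric methods lose a constant factor on convex-concave quadratics. Interaction dominance produces a different set, a crescent that nearly encloses the origin. The width of its opening governs the rate, and proximal steps act as poles placed near that opening.

Su, Zhang and Zhao \cite{SZZ1,SZZ2} gave non-symmetric gradient methods for every function with a bi-Lipschitz gradient. Their results show that some restriction on the methods is needed in our lower bound for~\eqref{problem}; see Remark~\ref{Needed}.

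Our algorithm is assembled from known ideas. These are Popov's form of EGM \cite{Popov}, relative-error proximal steps in the spirit of Solodov and Svaiter \cite{SS}, the method of \cite{LK} as an inner solver, and recursive regularization \cite{AZ,CL,LOZ}. The optimal powers of $\delta$ come from Lemma~\ref{Constants}.

\subsection{Notations and Assumptions}\label{Notation}

Norms are Euclidean. The symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants. For two points $z,z'$ we write $\Delta z=z-z'$ and $\Delta F=F(z)-F(z')$, and likewise for other maps. Throughout,
\[
0<\rho\le\beta,\qquad 0<s<1/\rho,\qquad \alpha\ge0,\qquad \delta=1-s\rho,\qquad \mu=\frac{\alpha}{1+s\alpha}.
\]
For $\alpha>0$, the following is the assumption of \cite{HLG}.

\begin{Ass}\label{A}
The objective $L$ is twice continuously differentiable, and at every point:
\begin{enumerate}
\item $\|\nabla^2L\|\le\beta$;
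\item $\nabla^2_{xx}L\succeq-\rho I$ and $-\nabla^2_{yy}L\succeq-\rho I$;
\item $L$ is $\alpha$-interaction dominant at $s$, that is,
\begin{align*}
\nabla^2_{xx}L+\nabla^2_{xy}L\,(s^{-1}I-\nabla^2_{yy}L)^{-1}\nabla^2_{yx}L&\succeq\alpha I,\\
-\nabla^2_{yy}L+\nabla^2_{yx}L\,(s^{-1}I+\nabla^2_{xx}L)^{-1}\nabla^2_{xy}L&\succeq\alpha I.
\end{align*}
\end{enumerate}
\end{Ass}

We write $z^*$ for a zero of $F$ and $D=\|z_0-z^*\|$ for its distance from the starting point. When $\alpha>0$, the zero exists and is unique, as noted below. When $\alpha=0$, we assume that one exists.

\section{Preliminaries}\label{Prelim}

For $0\le t<1/\rho$, the map $I+tF$ is continuous and strongly monotone, hence bijective. Set
\[
F_t=F\circ(I+tF)^{-1}.
\]
Then $F_0=F$, and the proximal step of size $t$ from $u$ is $u-tF_t(u)$. All the maps $F_t$ have the same zeros. For $t>0$, by \cite[Lemma 2.1]{GLWM}, $F_t$ is the saddle gradient of the \emph{saddle envelope}
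\[
\mathcal L_t(x,y)=\min_{x'}\max_{y'}\Big\{L(x',y')+\tfrac1{2t}\|x'-x\|^2-\tfrac1{2t}\|y'-y\|^2\Big\}.
\]

\begin{Def}\label{Sym}
A \emph{query with step $t\in[0,1/\rho)$} at a point $u$ returns $F_t(u)$. A method started at $z_0$ is \emph{symmetric} if each query point, and its output $\hat z$, lies in $z_0$ plus the real span of the answers received before. The steps and coefficients may be chosen in any way, including adaptively or at random.
\end{Def}

Damped EGM is symmetric with steps $0$, and damped PPM is symmetric with steps $s$.

\begin{Prop}\label{Ineq}
Under Assumption~\ref{A}, every pair of points satisfies
\begin{equation}\label{adm}
\|\Delta F\|\le\beta\|\Delta z\|,\qquad
\ip{\Delta F}{\Delta z}\ge-\rho\|\Delta z\|^2,\qquad
\ip{\Delta F-\alpha\Delta z}{\Delta z+s\Delta F}\ge0 .
\end{equation}
The third inequality is equivalent to $\mu$-strong monotonicity of $F_s$.
\end{Prop}

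\begin{proof}
The first two inequalities follow by integrating the Jacobian of $F$ along a segment. Put $w=z+sF(z)$, so that $F_s(w)=F(z)$. The identity
\[
\ip{\Delta F-\alpha\Delta z}{\Delta w}=(1+s\alpha)\big(\ip{\Delta F}{\Delta w}-\mu\|\Delta w\|^2\big)
\]
gives the stated equivalence. By \cite[Proposition 2.6]{GLWM}, $\mathcal L_s$ is $\mu$-strongly convex-strongly concave, so $F_s$ is $\mu$-strongly monotone.
\end{proof}

We call an operator \emph{admissible} if it satisfies \eqref{adm}, whether or not it comes from a function $L$. The maps $F_t$ and Definition~\ref{Sym} make sense for all such operators. If $\alpha>0$, then $F_s$ is strongly monotone, so $F$ has exactly one zero. If $s\alpha\le1$, then expanding the third inequality and applying Cauchy--Schwarz gives $(\|\Delta F\|-\alpha\|\Delta z\|)(s\|\Delta F\|+\|\Delta z\|)\ge0$. Hence
\begin{equation}\label{expand}
\|\Delta F\|\ge\alpha\|\Delta z\| .
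\end{equation}

For small $\delta$, weak convexity-concavity alone makes $F_s$ Lipschitz with constant $\rho/\delta$ \cite[Proposition 2.9]{GLWM}. Interaction dominance replaces $\delta$ by $\sqrt\delta$, both in this constant and in the conditioning of the proximal subproblem.

\begin{Lem}\label{Constants}
Let $F$ be admissible, $\delta\le1/2$ and $0\le t\le s$.
\begin{enumerate}
\item[(i)] The map $F_s$ is $1/(s\sqrt\delta)$-Lipschitz.
\item[(ii)] The map $\Psi=I+(s-t)F_t$ is a monotone bijection, and $F_s\circ\Psi=F_t$. It is $B_1$-Lipschitz and its inverse is $B_2$-Lipschitz, where
\[
B_1=\sqrt2\,\frac{1+s\beta}{1+t\beta},\qquad B_2=1+\frac{1-t\rho}{\sqrt\delta}.
\]
\end{enumerate}
\end{Lem}

\begin{proof}
Put $u=z+tF(z)$ and $w=z+sF(z)$. Both depend bijectively on $z$. We have $\Psi(u)=w$ and $F_s(w)=F_t(u)=F(z)$. The second inequality in \eqref{adm}, together with $\ip{\Delta F}{\Delta w}\ge0$, gives
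\begin{equation}\label{key}
\delta\|\Delta z\|^2\le\ip{\Delta w}{\Delta z}\le\|\Delta w\|^2 .
\end{equation}
Part (i) follows from
\[
s^2\|\Delta F\|^2=\|\Delta w-\Delta z\|^2\le\|\Delta w\|^2+(\delta^{-1}-2)\ip{\Delta w}{\Delta z}\le\delta^{-1}\|\Delta w\|^2 .
\]

For (ii), write $\Delta u=\frac ts\Delta w+(1-\frac ts)\Delta z$. By \eqref{key}, $\ip{\Delta w}{\Delta u}\ge0$, so $\Psi$ is monotone. Since $\|\Delta z\|\le\|\Delta w\|/\sqrt\delta$ and $t/s\ge t\rho$, the triangle inequality gives $\|\Delta u\|\le B_2\|\Delta w\|$. Finally, $\ip{\Delta w}{\Delta z}\ge0$ and $\|\Delta w\|\le(1+s\beta)\|\Delta z\|$ give
\[
\sqrt2\,\|\Delta u\|\ge\tfrac ts\|\Delta w\|+(1-\tfrac ts)\|\Delta z\|\ge\frac{1+t\beta}{1+s\beta}\|\Delta w\| .\qedhere
\]
\end{proof}

\section{Envelope EGM}\label{Algo}

In this section $F$ is admissible, $\delta\le1/2$, and all queries have one fixed step $t\in[0,s]$. By Lemma~\ref{Constants}, a query at $u$ reveals the exact value of $F_s$ at the point $\Psi(u)$. We can therefore run an extra-gradient scheme on $F_s$, provided we can steer $\Psi(u)$ close to the mid-points that the scheme asks for.

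For the steering we use the monotone case of \cite[Theorem 4.1]{LK}. If $H$ is monotone and $B$-Lipschitz with $H(\bar v)=0$, then the iteration
\[
v_{j+1/2}=\frac{v_0+jv_j}{j+1}-\frac{j}{j+1}\frac{H(v_j)}B,\qquad
v_{j+1}=\frac{v_0+jv_j}{j+1}-\frac{H(v_{j+1/2})}B
\]
satisfies $\|H(v_j)\|\le2B\|v_0-\bar v\|/j$ for all $j\ge1$. Let $\mathrm{Track}(u,c)$ be the point $u^+$ reached after $\lceil22B_1B_2\rceil$ of these iterations with $H=\Psi-c$, $B=B_1$ and $v_0=u$. It costs $O(B_1B_2)$ queries, and
\begin{equation}\label{track}
\|\Psi(u^+)-c\|\le\frac{\|u-\Psi^{-1}(c)\|}{11B_2}\le\frac{\|\Psi(u)-c\|}{11}.
\end{equation}

Algorithm~\ref{Alg} is stated for an operator $G$ equal to $F_s$ plus a known affine map. Thus $G(\Psi(u))$ is available from one query at $u$.

\begin{algorithm}[h]
\caption{Envelope EGM}\label{Alg}
\textbf{Input}: points $z_0$ and $u_0$, the operator $G$, and the step-size $h=s\sqrt\delta/20$
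\begin{algorithmic}[1]
\State $w_0=\Psi(u_0)$
\For{$k=0,1,2,\dots$}
\State $u_{k+1}=\mathrm{Track}\big(u_k,\ z_k-hG(w_k)\big)$ and $w_{k+1}=\Psi(u_{k+1})$
\State $z_{k+1}=z_k-hG(w_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

The fixed accuracy in \eqref{track} is enough for linear convergence, so the inner loop costs no logarithmic factor.

\begin{Prop}\label{Contract}
Let $G$ be $\sigma$-strongly monotone, $\sigma>0$, and $1/(10h)$-Lipschitz, with zero $\bar z$. Then $E_k=\|z_k-\bar z\|+\|w_k-\bar z\|$ satisfies $E_k\le4(1+h\sigma)^{-k/2}E_0$.
\end{Prop}

\begin{proof}
Translate so that $\bar z=0$. Put $g_k=G(w_k)$, $d_k=w_k-z_k$ and $e_k=d_k+hg_k$. The target in line 3 is $w_k-e_k$, so \eqref{track} gives $\|w_{k+1}-w_k+e_k\|\le\|e_k\|/11$. Since $d_{k+1}=(w_{k+1}-w_k+e_k)+h(g_{k+1}-g_k)$, we get
\[
\|d_{k+1}\|\le\Big(\frac1{11}+\frac1{10}\cdot\frac{12}{11}\Big)\|e_k\|=\frac{\|e_k\|}5 .
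\]
Now expand $z_k=z_{k+1}+hg_{k+1}$. Using strong monotonicity, the inequality $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ twice, and $h\sigma\le1/10$, we obtain
\begin{align*}
\|z_k\|^2&=\|z_{k+1}\|^2+2h\ip{g_{k+1}}{w_{k+1}}+\|e_{k+1}-2d_{k+1}\|^2-\|d_{k+1}\|^2\\
&\ge(1+h\sigma)\|z_{k+1}\|^2+\tfrac12\|e_{k+1}\|^2-6\|d_{k+1}\|^2 .
\end{align*}
As $6/25\le1/3$, the quantity $V_k=\|z_k\|^2+\frac13\|e_k\|^2$ satisfies $V_k\ge(1+h\sigma)V_{k+1}$.

It remains to compare $V_k$ with $E_k$, using $\|hg_k\|\le\|w_k\|/10$. First, $\|e_0\|\le1.1E_0$, so $\sqrt{V_0}\le1.2E_0$. Second, $0.9\|w_k\|\le\|z_k\|+\|e_k\|\le2\sqrt{V_k}$, so $E_k\le3.3\sqrt{V_k}$.
\end{proof}

\section{Main Result}\label{Main}

We first state the lower bound and the matching upper bound. Their proofs follow, and the section ends with the examples for unequal time scales.

\subsection{Complexity Result}

\begin{Thm}\label{Lower}
Let $0<6\alpha\le\rho\le\beta$, $0<s<1/\rho$ and $N\ge1$. The following hold in some finite dimension, depending on $N$ and the parameters, with $D=1$.
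\begin{enumerate}
\item[(a)] There is a quadratic $L$ satisfying Assumption~\ref{A} on which every symmetric method that makes $N$ queries, with steps $t_0,\dots,t_{N-1}$, has
\[
\|\hat z-z^*\|\ge\tfrac12\exp\Big(-17\alpha\sum_{k<N}\nu(t_k)\Big)D .
\]
If all steps are $0$, then $\|\hat z-z^*\|\ge\frac12\exp(-3N\alpha\delta/\beta)D$.
\item[(b)] For every deterministic method for operator equations that makes $N$ queries, symmetric or not, there is an admissible affine operator on which the displayed bound holds with $68$ in place of $17$.
\end{enumerate}
\end{Thm}

\begin{Thm}\label{Upper}
Let $0\le\alpha\le\rho\le\beta$, $0<s<1/\rho$ and $0\le t<1/\rho$. There are deterministic symmetric methods, using steps at most $t$, with the following guarantees for every admissible $F$ that has a zero $z^*$.
\begin{enumerate}
\item[(a)] If $\alpha>0$ and $0<\epsilon\le1/4$, then $\|\hat z-z^*\|\le\epsilon D$ after $O\big(\frac1{\alpha\nu(t)}\log\frac1\epsilon\big)$ queries.
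\item[(b)] If $\alpha=0$ and $0<\epsilon\le\rho$, then $\|F(\hat z)\|\le\epsilon D$ after $O\big(\frac1{\epsilon\nu(t)}\big)$ queries.
\end{enumerate}
\end{Thm}

\begin{Cor}\label{Tight}
Theorem~\ref{Upper}(a) is optimal up to an absolute constant when $\alpha\le\rho/6$, and so is Theorem~\ref{Upper}(b) when $\epsilon\le\rho/24$. Optimality is meant in the worst case over all dimensions, among methods with steps at most $t$. It holds both for symmetric methods under Assumption~\ref{A} and for all deterministic methods on admissible operators.
\end{Cor}

\begin{Rem}
The function $\nu$ increases from $\nu(0)=\Theta(\delta/\beta)$ to $\sup_t\nu(t)=\Theta(\sqrt\delta/\rho)$. These two values give the last four rows of Table~\ref{Rates}. The exponent in Theorem~\ref{Lower} is a sum over the queries, so mixing gradients with proximal steps gains at most a constant factor over their separate contributions.
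\end{Rem}

\begin{Rem}
For $\delta\le1/2$, the step $t=(1-\sqrt\delta)/\rho$ already has $\nu(t)=\Theta(\sqrt\delta/\rho)$. This step is smaller than $s$. So the optimal proximal rate can be reached without ever taking a proximal step of the size at which dominance is assumed.
\end{Rem}

\begin{Rem}\label{Needed}
Theorem~\ref{Lower}(a) does not extend to all gradient methods for \eqref{problem}. By \eqref{expand}, $\nabla L$ is bi-Lipschitz with constants $\alpha$ and $\beta$. The methods of \cite{SZZ1,SZZ2}, which step along $\pm\nabla L$ instead of $F$, therefore reach $\|\nabla L\|\le\epsilon\|\nabla L(z_0)\|$ with $O((\beta/\alpha)^2\log\frac1\epsilon)$ gradients, for any $\delta$. The cost of symmetry, a constant factor in \cite{SA}, is thus unbounded here as $\delta\to0$. This is consistent with part (b), whose hard operators need not be saddle gradients for a known splitting $(x,y)$.
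\end{Rem}

\subsection{Proof of Theorem \ref{Lower}}

The hard instances are sums of two-variable quadratics of the type used in the tightness example of \cite{HLG}. For $\zeta=a+ib\in\C$, let
\[
L_\zeta(x,y)=\tfrac12\re\big(\zeta(x+iy)^2\big)=\tfrac a2x^2-bxy-\tfrac a2y^2 .
\]
If we identify $(x,y)$ with $x+iy$, the saddle gradient of $L_\zeta$ is multiplication by $\zeta$. The Hessian has norm $|\zeta|$, and both dominance conditions read $a+b^2/(s^{-1}+a)\ge\alpha$. Hence $L_\zeta$ satisfies Assumption~\ref{A} exactly when
\begin{equation}\label{block}
|\zeta|\le\beta,\qquad\re\zeta\ge-\rho,\qquad s|\zeta|^2+(1-s\alpha)\re\zeta\ge\alpha .
\end{equation}
The assumption is preserved by translations and by sums over disjoint pairs of variables.

The last condition in \eqref{block} says that $\zeta$ avoids the open disk with diameter $[-1/s,\alpha]$. Let $K_\alpha$ be the closed disk with diameter $[-\rho,\beta]$, minus that open disk. Since $\rho\le\beta$, every point of this crescent satisfies \eqref{block}. Its complement $\mathcal U$ in the Riemann sphere is a Jordan domain that contains $0$ and all the points $-1/t$ for $0\le t\le1/\rho$, where $-1/0=\infty$. For $p\in\mathcal U$, let $\Phi_p$ map $\mathcal U$ conformally onto the unit disk with $\Phi_p(p)=0$, and put
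\[
q(t)=|\Phi_{-1/t}(0)| .
\]
The first lemma shows that $q(t)$ limits the progress made by one query. The second estimates $q(t)$.

\begin{Lem}\label{Nodes}
Let $0<\alpha<\rho$ and $M\ge1$. There are $n>M$ distinct points $\zeta_j\in K_\alpha$ and weights $\omega_j>0$ summing to $1$ with the following property. Every function
\begin{equation}\label{rational}
R(\zeta)=\frac{P(\zeta)}{\prod_{k<M}(1+t_k\zeta)},\qquad P\text{ a polynomial with }\deg P\le M,\quad t_k\in[0,1/\rho),
\end{equation}
satisfies $\big(\sum_j\omega_j|R(\zeta_j)|^2\big)^{1/2}\ge\frac12|R(0)|\prod_{k<M}q(t_k)$.
\end{Lem}

\begin{proof}
Each $\Phi_p$ extends to a homeomorphism between the closures. Let $\omega$ be the image under $\Phi_0^{-1}$ of the uniform probability measure on the unit circle. The function $f=R\prod_k\Phi_{-1/t_k}$ is holomorphic on $\mathcal U$, because the product cancels every pole of $R$, including any at $\infty$. It is continuous up to $\partial K_\alpha$, where $|f|=|R|$. The mean value property and Cauchy--Schwarz give
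\begin{equation}\label{mean}
\int|R|^2\,d\omega\ge|f(0)|^2=|R(0)|^2\prod_kq(t_k)^2 .
\end{equation}

We now discretize $\omega$. The compact set $K_\alpha$ lies in the open half-plane $\re\zeta>-\rho$. So on $K_\alpha$ the denominators in \eqref{rational} are bounded above and away from zero, uniformly in the $t_k$. Since $\omega$ has infinite support, the $L^2(\omega)$ norm is a norm on polynomials of degree at most $M$. Hence the functions \eqref{rational} with $\int|R|^2d\omega=1$ have uniformly bounded coefficients, and the corresponding functions $|R|^2$ are equicontinuous on $K_\alpha$.

Partition $K_\alpha$ into finitely many Borel sets on which all of these functions oscillate by at most $3/4$. Choose a point $\zeta_j$ in each set of positive measure, and let $\omega_j$ be that measure. By homogeneity,
\[
\sum_j\omega_j|R(\zeta_j)|^2\ge\frac14\int|R|^2\,d\omega
\]
for every $R$ in \eqref{rational}. With \eqref{mean}, this proves the inequality. It also shows that no nonzero polynomial of degree at most $M$ vanishes at all the $\zeta_j$, so $n>M$.
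\end{proof}

\begin{Lem}\label{Green}
Let $0<\alpha<\rho$ and $0\le t<1/\rho$. Then $q(t)=\frac{1-\theta}{1+\theta}$ for some $\theta\in(0,1)$ with
\begin{equation}\label{theta}
\theta\le\frac{\alpha\delta(1+t\beta)}{(\beta-\alpha)(1-t\rho)}
\qquad\text{and}\qquad
\theta\le\frac{\alpha\sqrt{2\delta}}{\sqrt{\rho^2-\alpha^2}}+\frac{\alpha\delta}{\rho+\alpha}.
\end{equation}
If $6\alpha\le\rho$, then $q(t)\ge e^{-17\alpha\nu(t)}$ and $q(0)\ge e^{-3\alpha\delta/\beta}$.
\end{Lem}

\begin{proof}
Let $\xi(\zeta)=(\zeta-\alpha)/(\zeta+1/s)$, and set
\[
\ell=-\xi(-\rho)=\frac{s(\rho+\alpha)}\delta,\qquad r=\xi(\beta)=\frac{s(\beta-\alpha)}{1+s\beta},\qquad T=\sqrt{\ell r}.
\]
The map $\xi$ takes $K_\alpha$ to the part of the disk with diameter $[-\ell,r]$ that lies in $\re\xi\ge0$. The corners of this set are $\pm iT$. Next apply $\xi\mapsto(T-i\xi)/(T+i\xi)$. This sends the corners to $0$ and $\infty$, and a real $\xi$ to $e^{-2i\arctan(\xi/T)}$. The composition takes $\mathcal U$ onto the sector
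\[
0<\arg<W,\qquad W=2\pi-2\arctan(r/T)\in(\pi,2\pi).
\]

As a real $\zeta$ travels leftwards from $\alpha$, through $0$, $-\rho$ and $\infty$, to $\beta$, its image moves along the unit circle from angle $0$ to angle $W$. The points $0$ and $-\rho$ have the angles
\[
\varphi_0=2\arctan(s\alpha/T)\qquad\text{and}\qquad\psi=2\arctan(\ell/T)=W-\pi .
\]
The point $-1/t$ has an angle $\varphi\in(\psi,W)$. Raising to the power $\chi=\pi/W<1$ takes the sector onto the upper half-plane. Therefore
\[
q(t)=\left|\frac{e^{i\chi\varphi_0}-e^{i\chi\varphi}}{e^{i\chi\varphi_0}-e^{-i\chi\varphi}}\right|=\frac{1-\theta}{1+\theta},
\qquad
\theta=\frac{\tan(\chi\varphi_0/2)}{\tan(\chi\varphi/2)}=\tan\frac{\chi\varphi_0}2\,\tan\frac{\chi(W-\varphi)}2 .
\]

For the first bound, note that $\varphi_0$ and $W-\varphi$ lie in $(0,\pi)$. So replacing $\chi$ by $1$ increases the last product. With $\xi_t=\xi(-1/t)$, the subtraction formula for the tangent gives
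\[
\tan\frac{W-\varphi}2=\frac Tr\cdot\frac{\xi_t-r}{\xi_t+\ell}=\frac Tr\cdot\frac{1+t\beta}{1-t\rho}\cdot\frac\delta{1+s\beta},
\]
where the middle expression is read as a limit when $t=s$. Multiplying by $\tan(\varphi_0/2)=s\alpha/T$ yields the first bound.

For the second bound, $x\mapsto\tan(x)/x$ increases on $(0,\pi/2)$, and $x/(1+x)\le\arctan x\le x$ for $x\ge0$. Hence
\[
\theta\le\frac{\varphi_0}{\varphi}\le\frac{\varphi_0}\psi\le\frac{s\alpha}T+\frac{s\alpha}\ell .
\]
Since $r\ge\xi(\rho)\ge s(\rho-\alpha)/2$, we have $T^2\ge s^2(\rho^2-\alpha^2)/(2\delta)$. This proves \eqref{theta}.

Now let $6\alpha\le\rho$. The second bound gives $\theta\le2.5\alpha\sqrt\delta/\rho\le1/2$. By convexity of $\log\frac{1+\theta}{1-\theta}$ on $[0,1)$,
\begin{equation}\label{log}
\frac{1-\theta}{1+\theta}\ge e^{-2.2\theta}\qquad\text{for }0\le\theta\le1/2 .
\end{equation}
If $1-t\rho\ge\sqrt\delta/2$, the first bound gives $\theta\le\frac65\cdot3\alpha\nu(t)$. Otherwise $t\rho>1/2$ and $\nu(t)\ge\sqrt\delta/(3\rho)$, so $\theta\le7.5\alpha\nu(t)$. In both cases $2.2\theta\le17\alpha\nu(t)$. For $t=0$, the first bound gives $2.2\theta\le3\alpha\delta/\beta$.
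\end{proof}

\begin{proof}[Proof of Theorem~\ref{Lower}]
By translation, take $z_0=0$. Given points and weights from Lemma~\ref{Nodes}, define
\[
L(x,y)=\sum_{j=1}^nL_{\zeta_j}\big(x_j-\sqrt{\omega_j},\,y_j\big).
\]
This function satisfies Assumption~\ref{A}. Identify $\R^n\times\R^n$ with $\C^n$, and let $Z=\operatorname{diag}(\zeta_j)$ and $z^*=(\sqrt{\omega_j})_j$. Then $D=1$ and
\[
F_t(u)=(I+tZ)^{-1}Z(u-z^*),\qquad\|R(Z)z^*\|^2=\sum_j\omega_j|R(\zeta_j)|^2 .
\]
Denote the query points by $u_0,\dots,u_{N-1}$, put $u_N=\hat z$, and let $Q_k(\zeta)=\prod_{j<k}(1+t_j\zeta)$.

\emph{Part (a).} Take $M=N$. We claim that $z^*-u_k=R_k(Z)z^*$, where $R_k=P_k/Q_k$, $\deg P_k\le k$ and $R_k(0)=1$. This holds for $k=0$. If it holds up to $k$ and $u_{k+1}=\sum_{j\le k}c_jF_{t_j}(u_j)$, then it holds for $k+1$ with
\[
R_{k+1}(\zeta)=1+\sum_{j\le k}c_j\frac{\zeta R_j(\zeta)}{1+t_j\zeta}.
\]
Lemma~\ref{Nodes} now gives $\|\hat z-z^*\|\ge\frac12\prod_kq(t_k)$, and Lemma~\ref{Green} gives both stated bounds.

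\emph{Part (b).} We adapt Nemirovsky's rotation argument \cite{Nem,OX} to rational functions. Take $M=2N+2$. For an orthogonal map $U$ of $\R^{2n}$, the operator $F^U=U\circ F\circ U^T$ is admissible. Its zero is $Uz^*$, and $F^U_t=U\circ F_t\circ U^T$. Define the real subspaces
\[
\mathcal V_k^d=\{P(Z)Q_k(Z)^{-1}Zz^*:\ P\text{ a real polynomial},\ \deg P\le d\}.
\]
The $\zeta_j$ are distinct and nonzero, and $n>M$. So $\dim\mathcal V_k^d=d+1$ for $d\le M$. Moreover, if $u\in\mathcal V_k^{2k+1}$, then both $u$ and $F_{t_k}(u)$ lie in $\mathcal V_{k+1}^{2k+2}$.

We construct maps $U_k$ such that, on $F^{U_k}$, the first $k$ query points and answers lie in $U_k\mathcal V_k^{2k}$. Start with $U_0=I$. Given $U_k$, these answers determine $u_k$, and also $t_k$ if $k<N$. The space $\mathcal V_k^{2k+1}$ contains $\mathcal V_k^{2k}$ and has one more dimension. So there is an orthogonal $U_{k+1}$ that agrees with $U_k$ on $\mathcal V_k^{2k}$ and satisfies $u_k\in U_{k+1}\mathcal V_k^{2k+1}$. This change preserves the earlier answers. If $k<N$, the new query point and answer lie in $U_{k+1}\mathcal V_{k+1}^{2k+2}$, which continues the induction.

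For $U=U_{N+1}$ we have $U^T\hat z\in\mathcal V_N^{2N+1}$. Hence $z^*-U^T\hat z=R(Z)z^*$, where $R=1-\zeta P/Q_N$ and $\deg P\le2N+1$. This $R$ has the form \eqref{rational}, with the steps $t_0,\dots,t_{N-1}$ followed by $N+2$ zeros. The two lemmas give
\[
\|\hat z-Uz^*\|\ge\tfrac12\exp\Big(-17\alpha\Big[\sum_{k<N}\nu(t_k)+(N+2)\nu(0)\Big]\Big).
\]
Since $N+2\le3N$ and $\nu$ is increasing, the bracket is at most $4\sum_k\nu(t_k)$.
\end{proof}

\subsection{Tightness of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{Upper}]
We first reduce to the setting of Section~\ref{Algo}. With $X=\Delta F-\alpha\Delta z$, the third inequality in \eqref{adm} reads $\|X\|^2+(\alpha+1/s)\ip X{\Delta z}\ge0$. It therefore remains true when $s$ increases. If $s\rho<1/2$, replace $s$ by $1/(2\rho)$, which lowers $\nu(t)$ by a factor of at most $2$. If now $t>s$, replace $t$ by $s$. This loses a factor of at most $8$, because $\nu(t)\le2\sqrt\delta/\rho$ and $\nu(s)\ge\sqrt\delta/(4\rho)$.

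We may thus assume that $\delta\le1/2$ and $t\le s$. As $s\beta\ge1/2$, each call to Track costs
\begin{equation}\label{cost}
O(B_1B_2)=O\Big(\frac{s\beta}{1+t\beta}\cdot\frac{1-t\rho+\sqrt\delta}{\sqrt\delta}\Big)=O\Big(\frac h{\nu(t)}\Big)
\end{equation}
queries.

Start Algorithm~\ref{Alg} with $u_0=\mathrm{Track}(z_0,z_0)$. Since $\Psi(z^*)=z^*$, we have $\|z_0-\Psi^{-1}(z_0)\|\le(1+B_2)D$. The first inequality in \eqref{track} then gives $\|w_0-z_0\|\le D$, so
\begin{equation}\label{start}
\|z_0-z^*\|+\|w_0-z^*\|\le3D .
\end{equation}
Every point formed here and below is an affine combination of earlier points plus a linear combination of answers. So the methods are symmetric.

\emph{Part (a).} Take $G=F_s$. It is $1/(20h)$-Lipschitz by Lemma~\ref{Constants}, and strongly monotone with modulus $\mu\ge\alpha/2$. By Proposition~\ref{Contract} and \eqref{start}, we have $\|z_k-z^*\|\le\epsilon D$ after $O(\frac1{h\alpha}\log\frac1\epsilon)$ iterations. Multiplying by \eqref{cost} gives the claim.

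\emph{Part (b).} For an integer $J\ge0$, put $\lambda_i=2^{i-J}/(40h)$ for $0\le i\le J$. Take the smallest $J$ with $11\lambda_0\le\epsilon$. Since $h\epsilon\le1$, we have $2^J=O(1/(h\epsilon))$.

Run Algorithm~\ref{Alg} in stages $i=0,\dots,J$, each continuing from the last pair $(z,u)$ of the previous stage. Let $c_i$ and $w^i$ be the values of $z$ and $w$ at the start of stage $i$, and let $c_{J+1}$ and $w^{J+1}$ be the final values. Stage $i$ uses
\[
G_i(w)=G_{i-1}(w)+\lambda_i(w-c_i),\qquad G_{-1}=F_s .
\]
This operator is $\lambda_i$-strongly monotone. It is $1/(10h)$-Lipschitz because $\sum_i\lambda_i\le1/(20h)$. Let $\bar z_i$ be its zero, put $\bar z_{-1}=z^*$, and set
\[
S_i=\|c_i-\bar z_{i-1}\|+\|w^i-\bar z_{i-1}\| .
\]

Monotonicity of $G_{i-1}$ gives $\ip{c_i-\bar z_i}{\bar z_i-\bar z_{i-1}}\ge0$. So both $\|c_i-\bar z_i\|$ and $\|\bar z_i-\bar z_{i-1}\|$ are at most $\|c_i-\bar z_{i-1}\|$, and stage $i$ begins with $E_0\le2S_i$. By Proposition~\ref{Contract}, $O(1/(h\lambda_i))$ iterations give $S_{i+1}\le S_i/4$. With \eqref{start}, it follows that $S_i\le3\cdot4^{-i}D$. Passing through $\bar z_J,\dots,\bar z_i$, the triangle inequality gives
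\[
\|w^{J+1}-c_i\|\le\sum_{j=i}^{J+1}S_j\le4^{1-i}D .
\]
Consequently,
\[
\|F_s(w^{J+1})\|\le\|G_J(w^{J+1})\|+\sum_{i=0}^J\lambda_i\|w^{J+1}-c_i\|\le\frac{S_{J+1}}{10h}+8\lambda_0D\le11\lambda_0D\le\epsilon D .
\]
For the final $u$, the output $\hat z=u-tF_t(u)$ has $F(\hat z)=F_s(w^{J+1})$. The stages use $O(\sum_i1/(h\lambda_i))=O(2^J)$ iterations in total, and \eqref{cost} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Tight}]
Suppose a method always achieves $\|\hat z-z^*\|\le\epsilon D$ within $N$ queries of step at most $t$. Pad shorter runs with gradient queries. Theorem~\ref{Lower} gives $68\alpha\nu(t)N\ge\log\frac1{2\epsilon}\ge\frac12\log\frac1\epsilon$, which proves the first claim.

For the second claim, apply the method to instances with dominance parameter $4\epsilon\le\rho/6$. These also belong to the class with $\alpha=0$. On them, $\|F(\hat z)\|\le\epsilon D$ implies $\|\hat z-z^*\|\le D/4$ by \eqref{expand}. The first claim then gives $N=\Omega(1/(\epsilon\nu(t)))$.
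\end{proof}

\subsection{Unequal Time Scales}

A common way to break the symmetry is to let one player move $\tau$ times as fast as the other \cite{JNJ}. Call a gradient method a \emph{$\tau$-method} if its query points and output lie in $z_0$ plus the span of the earlier vectors $(\nabla_xL,-\tau\nabla_yL)$. The alternating descent-ascent method of \cite{SZZ2} has $\tau=-1$. No positive ratio escapes the lower bound, and near the threshold even a small imbalance stops all progress.

\begin{Thm}\label{Scales}
Let $0<6\alpha\le\rho\le\beta$, $0<\delta\le1/2$, $\tau>0$ and $N\ge1$. There is a quadratic $L$ satisfying Assumption~\ref{A}, with $D=1$, on which every $\tau$-method that uses $N$ gradients has
\[
\|\hat z-z^*\|\ge\tfrac12\exp(-14N\alpha\delta/\beta)\,D .
\]
If $|\log\tau|\ge6\sqrt\delta$, there is such a quadratic on $\R^{2N+2}\times\R^{2N+2}$ with $\|\hat z-z^*\|\ge D$.
\end{Thm}

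\begin{proof}
Let $\gamma=\frac{1+\tau}{2\sqrt\tau}=\cosh(\frac12\log\tau)\ge1$. For $\zeta\in\C$, define $\zeta'=a+ib$ by $a=\re\zeta/\gamma$ and $b=\sqrt{|\zeta|^2-a^2}$. For the function $L_{\zeta'}$, the scaled field is given by the real matrix
\[
\begin{bmatrix}a&-b\\ \tau b&\tau a\end{bmatrix}.
\]
Its trace is $2\sqrt\tau\re\zeta$ and its determinant is $\tau|\zeta|^2$. So it has the eigenvalue $\sqrt\tau\,\zeta$, with a unit eigenvector $v\in\C^2$.

Given points $\zeta_j$ and weights $\omega_j$ summing to $1$, let $L$ be the sum of two copies of each $L_{\zeta_j'}$, in separate variables. Center the two copies at $\sqrt{\omega_j}\re v_j$ and $\sqrt{\omega_j}\im v_j$, and start from $z_0=0$. Then $D=1$. The induction in Theorem~\ref{Lower}(a) shows that $z^*-\hat z$ is a real polynomial $P$ of the block diagonal matrix, applied to $z^*$, with $\deg P\le N$ and $P(0)=1$. Adding the contributions of the two copies gives
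\begin{equation}\label{scaled}
\|\hat z-z^*\|^2=\sum_j\omega_j|P(\sqrt\tau\,\zeta_j)|^2 .
\end{equation}
We must choose the $\zeta_j$ so that each $\zeta_j'$ satisfies \eqref{block}. In both cases below, $|\zeta_j|\le\beta$ and $\re\zeta_j\ge-\rho$, and these two properties pass to $\zeta_j'$. So only the third condition needs checking.

\emph{Case $\gamma\ge1+4\delta$.} This includes $|\log\tau|\ge6\sqrt\delta$, since $\gamma\ge1+\frac18\log^2\tau$. As in the classical stagnation example for Krylov methods \cite{NRT}, take $\zeta_j=\rho e^{2\pi ij/(N+1)}$ for $0\le j\le N$, with equal weights. We have $\re\zeta'_j\ge-\rho/\gamma$ and $s\rho^2-\alpha\ge\rho/3$. Hence
\[
\gamma\big(s\rho^2+(1-s\alpha)\re\zeta_j'-\alpha\big)\ge(\gamma-1)(s\rho^2-\alpha)-\delta(\rho+\alpha)\ge\Big(\frac43-\frac76\Big)\delta\rho>0 .
\]
The mean of the numbers $P(\sqrt\tau\,\zeta_j)$ is $P(0)=1$. So \eqref{scaled} is at least $1$.

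\emph{Case $\gamma<1+4\delta$.} Here $\gamma<3$. Take the points and weights of Lemma~\ref{Nodes} for the crescent $K_{3\alpha}\subset K_\alpha$, with $M=N$. If $\re\zeta_j\le0$, then $\re\zeta_j'\ge\re\zeta_j$, so $\zeta_j'$ inherits the third condition from $\zeta_j$. If $\re\zeta_j>0$, then
\[
3\big(s|\zeta_j|^2+(1-s\alpha)\re\zeta_j'\big)\ge s|\zeta_j|^2+(1-3s\alpha)\re\zeta_j\ge3\alpha .
\]
The first bound in \eqref{theta}, with $t=0$ and $3\alpha$ in place of $\alpha$, gives $\theta\le6\alpha\delta/\beta\le1/2$. The claim follows from \eqref{log}, \eqref{scaled} and Lemma~\ref{Nodes}.
\end{proof}

\section{Conclusion}

For $6\alpha\le\rho\le\beta$, the single function $\nu$ determines the dimension-free complexity of symmetric methods under interaction dominance. Gradient methods of this kind can cover the whole range $s<1/\rho$ on which damped PPM converges. As $s\rho\to1$, their optimal cost grows like $(1-s\rho)^{-1}$, while that of proximal methods grows like $(1-s\rho)^{-1/2}$. We have not determined the sharp constants, nor whether Theorem~\ref{Lower}(b) extends to randomized methods that are not symmetric.

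\end{document}
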